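# Optimal Row Loads and Tapered Weights for Sparse Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest random projections have one nonzero entry per column. Chen, Zhou and Ma proposed placing these entries by sampling without replacement, so that all rows carry the same load. This paper asks whether that choice is the best possible and how much it gains. We prove that equal loads exactly minimize every even moment of the distortion, for every input vector and in every dimension. Up to absolute constants, they are also optimal in probability on every data set. We then find the tight tradeoff between accuracy, confidence, the $\ell_\infty/\ell_2$ ratio of the input and the compression ratio. It improves the tight tradeoff for ordinary feature hashing by an unbounded factor. Finally, we show that entries $\pm1$ are not optimal. Weights that decay like an inverse square root along each row gain a further logarithmic factor, and no matrix with one nonzero per column gains more.

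**Keywords:** dimensionality reduction, feature hashing, sampling without replacement, Schur convexity, lower bounds

## 1. Introduction

Random projection reduces the dimension of data without inspecting the data. A vector $x\in\mathbb R^n$ is replaced by $Rx$, where $R\in\mathbb R^{d\times n}$ is random, and the distortion
$$Z_R(x)=\|Rx\|_2^2-\|x\|_2^2$$
should satisfy $\mathbb P(|Z_R(x)|>\epsilon)\le\delta$ for unit vectors $x$. This is possible with $d=O(\epsilon^{-2}\ln(1/\delta))$ [2], even with only $O(\epsilon^{-1}\ln(1/\delta))$ nonzeros per column [3].

The sparse embedding (SE), also called CountSketch or feature hashing [4, 5, 6], is cheaper still. Each column has one random sign, placed in an independently chosen row. For small $d$, the SE preserves only vectors whose mass is spread out. Its quality is therefore measured by the largest ratio $\nu=\|x\|_\infty/\|x\|_2$ that it tolerates. After the estimates in [5, 7, 8], Freksen, Kamma and Larsen [9] determined this ratio up to constants. Jagadeesan [10] treated several nonzeros per column, and Skorski [11] gave bounds in terms of the entropy of the input. In these works the columns are independent.

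Chen, Zhou and Ma [1] introduced the stable sparse subspace embedding (S-SSE), in which every row has $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$ nonzeros. It preserved distances better than the SE in their experiments. Li and Li [12] studied the same scheme and showed that, when $d$ divides $n$, it multiplies the variance by $(n-d)/(n-1)$. They also showed that signs have the smallest variance among i.i.d. multipliers. Smola [13] recently balanced the rows of the fast Johnson–Lindenstrauss transform.

These results leave open what balancing does beyond the variance, and whether another design with one nonzero per column could do better. For linear statistics, Hoeffding [14] proved that sampling without replacement is better for every convex loss. The distortion is quadratic, and the corresponding statement is false (Section 6).

Our answers use the parameters
$$b=\frac nd,\quad p=\ln\frac1\delta,\quad K=\ln\frac{\epsilon^2d}{p},\quad L=\ln\frac{\epsilon d}{p},\quad \Lambda=\ln\Big(e+\frac{\epsilon b}{L}\Big),\quad M=L+\ln\Lambda. \tag{1}$$

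**Table 1.** The tolerated value of $\nu^2$, up to absolute constants, in the range (2) below. The first line assumes that $n$ is large enough to contain the hard vectors of [9].

| Method | $\nu^2$ | Optimal among | Source |
|---|---|---|---|
| SE | $\frac\epsilon p\min\{K,\ \frac{L^2}p\}$ | | [9] |
| S-SSE | $\frac\epsilon p\min\{K,\ \frac{L^2}p+\frac Lb\}$ | all laws with one entry $\pm1$ per column | this paper |
| Better of S-SSE and T-SSE | $\frac\epsilon p\min\{K,\ \frac{L^2}p+\frac{\Lambda M}b\}$ | all laws with at most one nonzero per column | this paper |

The paper makes four contributions.

- Every even moment of $Z_R(x)$ is a Schur-convex function of the row loads. Hence the S-SSE is exactly optimal, for all $x$, $n$ and $d$ (Theorem 5.1).
- On every set of vectors, including every subspace, the tail of the distortion of the S-SSE is dominated up to constants by that of any other choice of loads (Theorem 5.2).
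- We determine the tradeoff of the S-SSE and show that no distribution of sign matrices has a better one (Theorems 5.4 and 5.7).
- We construct a tapered embedding (T-SSE) that can beat all sign matrices by an unbounded factor. A matching bound holds for arbitrary real entries with arbitrary dependence (Corollary 5.8).

Section 2 fixes notation and tools. Section 3 describes embeddings with prescribed loads, and Section 4 constructs the T-SSE. Section 5 contains the analysis, Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\ln_+=\max\{\ln,0\}$. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Random signs are independent and uniform.

A matrix is *one-sparse* if each column has at most one nonzero entry. It is a *sign matrix* if each column has exactly one nonzero entry and that entry is $\pm1$. The *load* of a row is its number of nonzeros. We put $G_R=R^\top R-I$, so that $Z_R(x)=x^\top G_Rx$.

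**Definition 1.** For a random matrix $R$, let $\nu(R)$ be the supremum of all $\nu\in[0,1]$ such that $\mathbb P(|Z_R(x)|>\epsilon)\le\delta$ for every unit vector $x$ with $\|x\|_\infty\le\nu$.

Statements about $\nu(R)$ are made in the range
$$0<\epsilon,\delta\le c_0,\qquad n\ge2d,\qquad \frac{C_0\,p}{\epsilon^2}\le d\le\frac{c_0}{\epsilon^2\delta}, \tag{2}$$
where the absolute constants $c_0$ (small) and $C_0$ (large) are chosen last. Up to constants, this is the nontrivial range of $d$ in [9]. It gives $1\le K\le L\le M$.

### 2.2 Probabilistic basis

**Lemma 2.1 (Negative association [15]).** Let $(Y_1,\dots,Y_n)$ be a uniformly random permutation of a fixed list of real numbers. If $f_1,\dots,f_n\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_if_i(Y_i)\le\prod_i\mathbb Ef_i(Y_i)$.

**Lemma 2.2 (Decoupling [16, Theorem 6.1.1 and Remark 6.1.3]).** Let $Y_j$ be independent, bounded and centered, and let $(Y_j')$ be an independent copy. For convex $\varphi$,
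$$\mathbb E\varphi\Big(\sum_{j\ne l}Y_jY_l\Big)\le\mathbb E\varphi\Big(4\sum_{j,l}Y_jY_l'\Big).$$

A *refinement* of a one-sparse matrix is obtained by splitting rows into several rows, with every entry keeping its column and value. The next lemma adapts an argument of de la Peña and Montgomery-Smith [17].

**Lemma 2.3.** Let $A'$ be a refinement of a fixed one-sparse matrix $A$, and let $\Sigma$ be a diagonal matrix of random signs. For every seminorm $\|\cdot\|_\circ$ and every $u\ge0$,
$$\mathbb P(\|G_{A'\Sigma}\|_\circ>u)\le324\,\mathbb P(\|G_{A\Sigma}\|_\circ>u).$$

*Proof.* For each row of $A'$, multiply the signs of all its columns by one further random sign. This preserves the law of $\Sigma$. Given the old signs, $G_{A\Sigma}$ becomes $G_{A'\Sigma}+Q$, where $Q$ is a centered quadratic polynomial in the new signs.

Choose a linear functional $\ell$ with $|\ell|\le\|\cdot\|_\circ$ and $\ell(G_{A'\Sigma})=\|G_{A'\Sigma}\|_\circ$, and put $f=\ell(Q)$. It suffices to show that $\mathbb P(f\ge0)\ge1/324$, and we may assume $f\not\equiv0$. Bonami's inequality [18, Chapter 9] gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. Hölder's inequality then gives $(\mathbb E|f|)^2\ge\mathbb Ef^2/81$. Since $\mathbb Ef_+=\mathbb E|f|/2$, we obtain $\mathbb P(f\ge0)\ge(\mathbb Ef_+)^2/\mathbb Ef^2\ge1/324$. ∎

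## 3. Sparse embedding with prescribed loads

> **Algorithm 1: Embedding with loads $\lambda$**
>
> **Input:** nonnegative integers $\lambda_1,\dots,\lambda_d$ with sum $n$. **Output:** $R_\lambda\in\mathbb R^{d\times n}$.
>
> 1. Form the $n$ slots $(t,j)$ with $t\in[d]$ and $j\in[\lambda_t]$.
> 2. Draw a uniform bijection $\pi$ from the slots to $[n]$, and random signs $\sigma_1,\dots,\sigma_n$.
> 3. Put $\sigma_{\pi(t,j)}$ in position $(t,\pi(t,j))$, and zeros elsewhere.

The SE is $R_\lambda$ with multinomial $\lambda$. The S-SSE, denoted by $R_{\mathrm S}$, has every $\lambda_t\in\{\lfloor b\rfloor,\lceil b\rceil\}$. This is the matrix described in the text of [1]. When $d\nmid n$, the sampling step printed there enforces only the upper bound on the loads.

We call a mixture of the matrices $R_\lambda$ an *invariant* sign matrix. Any random sign matrix becomes invariant when multiplied on the right by an independent uniform signed permutation.

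***Remark 1.*** It is asserted in [1, Theorem 5.3] that $d=O(\epsilon^{-2}\ln(1/\delta))$ suffices for the S-SSE on all vectors. This cannot hold. Take an integer $b\ge2$ and $x=(e_1+e_2)/\sqrt2$. The two coordinates share a row with probability $(b-1)/(n-1)\ge1/(2d)$, and then $|Z_{R_{\mathrm S}}(x)|=1$. The argument in [1] lets a universal constant depend on $d$. Remark 6 gives the correct statement.

## 4. Tapered stable sparse embedding

The T-SSE keeps the positions and signs of the S-SSE and changes the magnitudes. It is defined for $b\ge L/\epsilon$.

> **Algorithm 2: Tapered stable sparse embedding (T-SSE)**
>
> **Input:** $n,d,\epsilon,\delta$. **Output:** $R_{\mathrm T}\in\mathbb R^{d\times n}$.
>
> 1. Take loads $\lambda_t\in\{\lfloor b\rfloor,\lceil b\rceil\}$ with sum $n$, and draw $\pi,\sigma$ as in Algorithm 1.
> 2. Set $h=M/\epsilon$, $\ H_t=\sum_{j=1}^{\lambda_t}(j+h)^{-1}$ and $w_{tj}=\sqrt{\lambda_t/(H_t(j+h))}$.
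> 3. Put $\sigma_{\pi(t,j)}w_{tj}$ in position $(t,\pi(t,j))$, and zeros elsewhere.

***Remark 2.*** Since $\sum_jw_{tj}^2=\lambda_t$, we have $\mathbb E\|R_{\mathrm T}x\|_2^2=\|x\|_2^2$. A data matrix $X$ is still embedded in time $O(nnz(X))$.

***Remark 3.*** The intuition is as follows. A large error occurs when $j$ coordinates of size $\nu$ meet in one row with equal signs. With unit weights they contribute $j^2\nu^2$, which is up to about $b\nu^2$ per coordinate. If $w_{tj}^2\le\beta/j$, they contribute at most $4\beta\nu^2$ per coordinate. The harmonic series allows $\beta\asymp b/\Lambda$. The offset $h$ keeps the largest weights small enough for the diagonal part of $\|Rx\|_2^2$ to concentrate.

## 5. Properties of the S-SSE and the T-SSE

### 5.1 Exact optimality of equal loads

**Theorem 5.1.** Let $x\in\mathbb R^n$, and let $\varphi$ be one of the following:

- (a) $\varphi(z)=z^q$, with $q$ a positive even integer;
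- (b) a $C^2$ function whose second derivative is nonnegative, nondecreasing and convex.

If $\lambda_1\ge\lambda_2+2$ and $\lambda'=(\lambda_1-1,\lambda_2+1,\lambda_3,\dots,\lambda_d)$, then
$$\mathbb E\varphi(Z_{R_{\lambda'}}(x))\le\mathbb E\varphi(Z_{R_\lambda}(x)).$$
In case (a), the inequality is strict whenever $x$ has at least two nonzero coordinates. In both cases, $\mathbb E\varphi(Z_{R_{\mathrm S}}(x))\le\mathbb E\varphi(Z_R(x))$ for every invariant sign matrix $R$, including the SE.

*Proof.* We may assume $x\ge0$. Partition $[n]$ uniformly at random into sets $B,B',I,J$ of sizes $\lambda_2,\ \lambda_2,\ \lambda_1-\lambda_2-1,\ 1$, and further sets of sizes $\lambda_3,\dots,\lambda_d$. For a part $E$, put $S_E=\sum_{i\in E}\sigma_ix_i$. Let $W=\sum_ES_E^2-\|x\|_2^2$, where the sum runs over all parts.

The rows $B\cup I\cup J$ and $B'$ realize $\lambda$. The rows $B\cup I$ and $B'\cup J$ realize $\lambda'$. The two distortions are therefore
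$$Z=W+2S_BS_I+2S_BS_J+2S_IS_J,\qquad Z'=W+2S_BS_I+2S_{B'}S_J.$$
We compare both with $Y=W+2S_BS_I+2S_BS_J$.

Three operations preserve both $W$ and the joint law: flipping all signs in $I$, flipping the sign in $J$, and exchanging $B$ with $B'$. Also, for convex $g$ and $u,v\ge0$,
$$\Delta_g(u,v):=\tfrac14\big[g(W+u+v)+g(W-u-v)-g(W+u-v)-g(W-u+v)\big]\ge0. \tag{3}$$

First we compare $Z'$ with $Y$. Let $\psi(u,v)$ be the average of the four values $\varphi(W\pm u\pm v)$. In both cases $\varphi''$ is convex, so $\partial_u\partial_v\psi=\Delta_{\varphi''}\ge0$ for $u,v\ge0$. Put $\alpha=2|S_I|$, $\gamma=2|S_J|$, $s=|S_B|$ and $s'=|S_{B'}|$. Averaging over the three operations gives
$$2\,\mathbb E[\varphi(Y)-\varphi(Z')]=\mathbb E\big[\psi(\alpha s,\gamma s)+\psi(\alpha s',\gamma s')-\psi(\alpha s,\gamma s')-\psi(\alpha s',\gamma s)\big]\ge0.$$

Next we compare $Y$ with $Z$. By convexity,
$$\varphi(Z)\ge\varphi(Y)+2S_IS_J\varphi'(Y). \tag{4}$$
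In case (a), fix the partition. Then $W$ is the sum of $x_ix_j\sigma_i\sigma_j$ over ordered pairs $i\ne j$ in a common part. So $S_IS_JY^{q-1}$ is a polynomial in the signs with nonnegative coefficients, and its expectation is nonnegative. In case (b), $\varphi'$ is convex, and averaging $S_IS_J\varphi'(Y)$ over the two flips gives $|S_IS_J|\,\Delta_{\varphi'}(\alpha s,\gamma s)\ge0$.

Hence $\mathbb E\varphi(Z)\ge\mathbb E\varphi(Y)\ge\mathbb E\varphi(Z')$. In case (a), inequality (4) is strict when $S_IS_J\ne0$. This event has positive probability if $x$ has two nonzero coordinates.

Finally, the order of the rows is irrelevant, and repeated transfers turn any $\lambda$ into the balanced loads. ∎

***Remark 4.*** Class (b) contains $e^{\tau z}$ for $\tau>0$, and $(z-u)_+^3$ for all $u$. So every even-moment bound and every upper-tail Chernoff bound for the SE holds for the S-SSE with the same constants. On any class of vectors closed under signed permutations, the S-SSE is exactly minimax for these losses among all random sign matrices. The convexity of $\varphi''$ is used as in Eaton's comparison of Rademacher sums [19]. The positivity and exchange steps resemble the Griffiths–Ginibre inequalities [20].

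***Remark 5.*** The proof also covers the block construction of Kane and Nelson [3], which stacks independent scaled sign matrices. Add the distortions of the other blocks to $W$. It remains invariant under the three operations and has nonnegative coefficients. Thus balancing a block never increases any of these losses. For this construction, this answers the question in [1] of whether stability helps other random projections.

### 5.2 Optimality on every data set

For a bounded set $\mathcal X\subset\mathbb R^n$, the largest distortion $\sup_{x\in\mathcal X}|Z_R(x)|$ is a seminorm of $G_R$. The next theorem therefore covers point sets, subspaces and unions of subspaces.

**Theorem 5.2.** For every invariant sign matrix $R\in\mathbb R^{d\times n}$, every seminorm and every $u\ge0$,
$$\mathbb P(\|G_{R_{\mathrm S}}\|_\circ>152u)\le72\cdot324\ \mathbb P(\|G_R\|_\circ>u).$$

*Proof.* We may assume $R=R_\lambda$ and $n>d$. The S-SSE has $r=\min\{d,n-d\}$ rows of load at least two. Put $s=\lceil\lceil b\rceil/8\rceil$.

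The rows of $R_\lambda$ contain at least $(n-d(2s-1))/(2s)$ disjoint groups of $2s$ slots, each group within one row. If $s=1$, this number is at least $r/2$. If $s\ge2$, then $\lceil b\rceil\ge9$ and $2s\le(\lceil b\rceil+7)/4\le b/2$, so the number is at least $d$. In either case there are at least $\lceil r/2\rceil$ groups.

For a set $I$ of columns, let $E_I$ have entries $\sigma_i\sigma_j$ for distinct $i,j\in I$, and zeros elsewhere. Cut the slots of each of the $r$ rows of the S-SSE into eight possibly empty parts of size at most $s$. If $I_1,\dots,I_8$ are the corresponding sets of columns, then
$$E_{I_1\cup\dots\cup I_8}=\sum_{i<j}E_{I_i\cup I_j}-6\sum_iE_{I_i}.$$
Divide the $r$ rows into two families of size at most $\lceil r/2\rceil$, and sum each of the 36 terms over each family. This gives $G_{R_{\mathrm S}}=\sum_{l=1}^{72}a_lG_l$ with $\sum_l|a_l|=152$.

Each $G_l$ comes from at most $\lceil r/2\rceil$ disjoint groups of at most $2s$ slots. It therefore has the law of $G_{R'}$ for a refinement $R'$ of $R_\lambda$. A union bound and Lemma 2.3, applied conditionally on $\pi$, finish the proof. ∎

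### 5.3 Preservation of Euclidean distances

Consider balanced loads and weights $w_{tj}\ge0$ with $\sum_jw_{tj}^2=\lambda_t$. This includes the S-SSE and the T-SSE. For a unit vector $x$, put $\xi_{tj}=\sigma_{\pi(t,j)}x_{\pi(t,j)}$. Then $\|Rx\|_2^2=D+F$, where
$$D=\sum_{t,j}w_{tj}^2\xi_{tj}^2,\qquad F=\sum_tF_t,\qquad F_t=\sum_{j\ne l}w_{tj}w_{tl}\xi_{tj}\xi_{tl}.$$
We estimate $F$ row by row, as in [10, 11]. The estimate (5) below is suggested by Latała's moment formula [21].

**Lemma 5.3.** There is an absolute constant $C_1\ge1$ with the following property. Let $0<\epsilon\le1$, $p\ge1$ and $n\ge d\ge ep/\epsilon^2$. Let $x$ be a unit vector with $\|x\|_\infty\le\nu$, and put $a=\nu\max_{t,j}w_{tj}$. Suppose that $a^2\le\epsilon K/p$ and that one of the following holds:

- (i) $a^2\le\epsilon L^2/p^2$;
- (ii) $w_{tj}^2\le\beta/j$ for all $t,j$, where $\beta\nu^2\le(\epsilon/p)\ln(en\nu^2)$.

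Then $\mathbb P(|F|>C_1\epsilon)\le e^{-2p}$.

*Proof.* Let $r=2\lceil p\rceil\le4p$. The polynomial $F^r$ has nonnegative coefficients in the $\xi_{tj}$. Monomials with an odd exponent have mean zero, and Lemma 2.1 applies to the others. Hence $\mathbb EF^r$ can only increase if the $\xi_{tj}$ are made independent with the same marginals. From now on they are independent and symmetric, with $|\xi_{tj}|\le\nu$ and $\mathbb E\xi_{tj}^2=1/n$.

Fix a row, drop the index $t$, and put $X=\sum_jw_j\xi_j$. Then $\mathbb EX^2\le2/d$. We claim that, for all integers $2\le q\le r$,
$$\|X\|_q^2\le C\,\frac{\epsilon q}{p}\Big(\frac pd\Big)^{1/q}. \tag{5}$$
By Hölder interpolation between $q-1$ and $q+1$, it suffices to treat even $q$. We use the identity $e^{-2L}=e^{-K}p/d$.

*Case $q\le L$.* Put $a_0^2=\epsilon K/p$ and $\kappa=2/(da_0^2)$, so that $\kappa\le2e^{-L}\le2e^{-q}$. For $s\ge2$ we have $\sum_j\mathbb E|w_j\xi_j|^s\le\kappa a_0^s$. Expand $X^q$ and group the terms by their pattern of equal indices. Patterns with a singleton contribute zero. There are at most $m^q/m!\le e^{q(m-1)}/m!$ patterns with $m$ blocks. Thus
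$$\mathbb EX^q\le a_0^q\,\kappa\sum_{m\ge1}\frac{2^{m-1}}{m!}\le8e^{-L}a_0^q.$$
It follows that $\|X\|_q^2\le8(\epsilon/p)Ke^{-K/q}(p/d)^{1/q}$. Since $Ke^{-K/q}\le q$, this proves (5).

*Case $q>L$.* Now $(p/d)^{1/q}\ge e^{-2}$. Put $\tau=\frac12\sqrt{qp/\epsilon}$. Since $\mathbb E|X|^q\le2(q/(e\tau))^q\,\mathbb E\cosh(\tau X)$, it suffices to prove
$$\ln\mathbb E\cosh(\tau X)=\sum_j\ln\mathbb E\cosh(\tau w_j\xi_j)\le2q. \tag{6}$$

Under (i), $\tau a\le L$. The inequality $\cosh y-1\le y^2e^{|y|}/2$ bounds the sum in (6) by $\tau^2e^L/d=q/4$.

Under (ii), put
$$\theta=\frac1{n\nu^2}\le1,\qquad \ell=\ln\frac e\theta,\qquad y_j=\tau\nu w_j,\qquad f(y)=\ln\big(1+\theta(\cosh y-1)\big).$$
The $j$-th term in (6) is at most $f(y_j)$. We have $f(y)\le\theta y^2$ for $y\le1$, and $f'(y)\le\min\{1,\theta e^y\}$. At most $\tau^2\nu^2\beta/y^2$ indices satisfy $y_j\ge y$. Therefore
$$\sum_jf(y_j)\le\frac{2\tau^2}d+\tau^2\nu^2\beta\int_1^\infty\frac{\min\{1,\theta e^y\}}{y^2}\,dy.$$
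Splitting at $y=\ell/2$ bounds the integral by $e^{1-\ell/2}+2/\ell\le4/\ell$. The right side is then at most $qp/(2\epsilon d)+q\le2q$. This proves (6), and hence (5).

By Lemma 2.2 and (5), $\mathbb E|F_t|^q\le(C'\epsilon q/p)^q\,p/d$ for an absolute constant $C'$. Put $z=p/(2eC'\epsilon)$. The $F_t$ are independent and centered, so the multinomial theorem gives
$$\frac{z^r\,\mathbb EF^r}{r!}\le\prod_t\Big(1+\sum_{q=2}^r\frac{z^q\,\mathbb E|F_t|^q}{q!}\Big)\le\Big(1+\frac pd\sum_{q\ge2}2^{-q}\Big)^d\le e^p.$$
Thus $\|F\|_r\le er/z\le C\epsilon$, and Markov's inequality completes the proof. ∎

**Theorem 5.4.** In the range (2),
$$\nu(R_{\mathrm S})^2\ge c\,\frac\epsilon p\min\Big\{K,\ \frac{L^2}p+\frac Lb\Big\}.$$
If also $b\ge L/\epsilon$, then
$$\nu(R_{\mathrm T})^2\ge c\,\frac\epsilon p\cdot\frac{\Lambda M}b.$$

*Proof.* We apply Lemma 5.3 with $\epsilon/(2C_1)$ in place of $\epsilon$, to obtain $\mathbb P(|F|>\epsilon/2)\le\delta^2\le\delta/2$. For large $C_0$, this replacement reduces $K$ and $L$ by at most a factor of two. Below, $c_1$ is a small absolute constant, fixed before $C_0$.

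For the S-SSE, $D=1$ and $a=\nu$. If $\nu^2=c_1(\epsilon/p)\min\{K,L^2/p\}$, the lemma applies with (i). If $\nu^2=c_1(\epsilon/p)\min\{K,L/b\}$, take $\beta=2b$. Then $\beta\nu^2\le2c_1\epsilon L/p$. Also $n\nu^2\ge c_1e^L$, so $\ln(en\nu^2)\ge L/2$ and the lemma applies with (ii). The larger of these two values of $\nu^2$ gives the first claim.

For the T-SSE, put $y=\epsilon b/L\ge1$, so that $\Lambda=\ln(e+y)$. Since $M\le L\Lambda$,
$$H_t\ge\ln\Big(1+\frac b{4h}\Big)\ge\ln\Big(1+\frac y{4\ln(e+y)}\Big)\ge c\Lambda.$$
Hence $w_{tj}^2\le\beta/(j+h)$ with $\beta=Cb/\Lambda$. For $\nu^2=c_1\epsilon\Lambda M/(pb)$ we get
$$a^2\le\frac{\beta\nu^2}h\le\frac{Cc_1\epsilon^2}p,\qquad\beta\nu^2\le\frac{Cc_1\epsilon M}p,\qquad n\nu^2=c_1Me^M.$$
So $\ln(en\nu^2)\ge M/2$, and the lemma applies with (ii).

It remains to control $D$. Its summands lie in $[0,a^2]$ and $\mathbb ED=1$. By Lemma 2.1 the usual Chernoff bound holds, and it gives $\mathbb P(|D-1|>\epsilon/2)\le2\exp(-\epsilon^2/(12a^2))\le\delta/2$. ∎

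### 5.4 Limits of one-sparse matrices

Assume (2), and fix a deterministic one-sparse matrix $A\in\mathbb R^{d\times n}$. As in [3, 9], we test it on flat sparse vectors. Let $T$ be a uniform $k$-subset of $[n]$, and let $x_T=k^{-1/2}\sum_{i\in T}\sigma_ie_i$. Call $A$ *$k$-good* if $\mathbb P_{T,\sigma}(|Z_A(x_T)|>\epsilon)\le\delta$. Averaging over the test vectors shows that
$$\text{if no value of a random matrix $R$ is $k$-good, then }\nu(R)^2\le1/k. \tag{7}$$

We may assume that the entry in column $i$ is $w_i\ge0$, with $w_i=0$ for a zero column. Put $D(T)=k^{-1}\sum_{i\in T}w_i^2$. The first lemma shows that a good matrix cannot put most of its mass on large weights. It uses a grouping argument of Montgomery-Smith [22].

**Lemma 5.5.** There is an absolute constant $c_2>0$ such that the following holds with $N=\lfloor c_2p/\epsilon^2\rfloor$ and $U=2+k/N$. If $A$ is $k$-good and $2k\le n$, then
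$$\sum_{i:\ 1/2\le w_i^2\le U}w_i^2\ge\frac n3.$$
If moreover $k\le N$, then at least $3n/4$ columns have $w_i^2\ge1/2$.

*Proof.* Apply Lemma 2.3, conditionally on $T$, to the refinement that isolates every column. It gives
$$\mathbb P(|D(T)-1|>\epsilon)\le324\delta. \tag{8}$$

Draw a uniform $k$-set $T'$ disjoint from $T$, and a uniform matching between $T$ and $T'$. Let $\Delta_1,\dots,\Delta_k$ be the absolute differences of the squared weights in the matched pairs. Let $\Gamma$ be the sum of the $N$ largest, padding with zeros if necessary. Given the unordered pairs, $D(T)$ is a constant plus $(2k)^{-1}\sum_j\eta_j\Delta_j$, where the $\eta_j$ are random signs.

Put $t=\lfloor p/6\rfloor$, so that $p/12\le t\le N$. Split the $N$ largest differences into $t$ groups of size at most $2N/t$. By the Paley–Zygmund inequality, the signed sum of a group is at least half its $\ell_2$ norm with probability at least $3/32>e^{-3}$. The remaining terms have a nonnegative sum with probability at least $1/2$. The same holds with all signs reversed. By the Cauchy–Schwarz inequality, with conditional probability at least $\sqrt\delta/2$,
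$$|D(T)-1|\ge\frac\Gamma{4k}\sqrt{\frac t{2N}}\ge\frac\Gamma k\cdot\frac\epsilon{4\sqrt{24c_2}}.$$
Choose $c_2$ so that $4\sqrt{24c_2}=10^{-5}$. Then (8) gives $\mathbb P(\Gamma>10^{-5}k)\le648\sqrt\delta$.

Let $\mathcal E$ be the event that $D(T)$ and $D(T')$ both lie within $\epsilon$ of $1$. Its probability is at least $1-648\delta$, and $\Gamma\le3k$ on it. For $J\subset T$ with $|J|\le N$, averaging over the matching gives
$$\Big|\sum_{i\in J}w_i^2-|J|\,D(T')\Big|\le\mathbb E[\Gamma\mid T,T'].$$
Let $V$ be the maximum of $\sum_{i\in J}|w_i^2-1|$ over such $J$. Splitting $J$ by the sign of $w_i^2-1$ shows that $V\le2\epsilon k+2\mathbb E[\Gamma\mid T,T']$ on $\mathcal E$. Hence
$$\mathbb E[V\mathbf 1_{\mathcal E}]\le2k\big(\epsilon+10^{-5}+1944\sqrt\delta\big).$$
By Markov's inequality, with probability at least $0.99$ we have both $V\le k/100$ and $D(T)\ge1-\epsilon$.

On this event, fewer than $N$ indices of $T$ have $w_i^2>U$, since otherwise $V>k$. Their squared weights sum to at most $2V\le k/50$. The indices with $w_i^2<1/2$ contribute at most $k/2$, so the remaining indices contribute at least $0.4k$. If $k\le N$, then in addition at most $2V\le k/50$ indices of $T$ have $w_i^2<1/2$. Taking expectations over $T$ proves both claims. ∎

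An *$\omega$-cell* is a set of columns whose entries lie in one row and satisfy $w_i^2\ge\omega$, where $\omega>0$.

**Lemma 5.6.** Let $A$ be $k$-good and have $m$ disjoint $\omega$-cells of size $g$. Let the integers $2\le j\le g$ and $1\le v\le m$ satisfy $jv\le k$ and $vj^2\omega>4\epsilon k$. With $\gamma=\min\{1,gk/(jn)\}$,
$$p\le Cjv+v\ln_+\frac v{m\gamma^j}. \tag{9}$$
In particular,
$$p\le Cjv\ln\Big(e+\frac{jn}{gk}\Big). \tag{10}$$

*Proof.* Call a set *crowded* if at least $v$ cells each contain at least $j$ of its elements. Fix a crowded $T$, and choose $j$ of its elements from each of $v$ such cells.

If $D(T)\ge1-\epsilon$, refine $A$ so that these $v$ groups are rows and all other columns are isolated. When the $jv$ chosen signs are positive, the refined distortion is at least $-\epsilon+vj(j-1)\omega/k>\epsilon$. If $D(T)<1-\epsilon$, isolate all columns instead. In both cases Lemma 2.3 gives conditional failure probability at least $2^{-jv}/324$. Thus
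$$\mathbb P(T\text{ is crowded})\le324\cdot2^{jv}\delta. \tag{11}$$

For integers $1\le i\le l$, taking $i$ disjoint groups of $\lfloor l/i\rfloor$ trials and requiring a success in each gives
$$\mathbb P(\mathrm{Bin}(l,\theta)\ge i)\ge\big(\tfrac14\min\{1,l\theta/i\}\big)^i.$$
Let $T^*$ contain each index independently with probability $k/n$. Applying this inequality within cells and then across cells yields
$$\mathbb P(T^*\text{ is crowded})\ge\big(\tfrac14\min\{1,\ m(\gamma/4)^j/v\}\big)^v. \tag{12}$$

Let $P_s$ be the probability that a uniform $s$-set is crowded, and put $r=jv$. For $s\le k$ we have $P_s\le P_k$. Every crowded set has a crowded subset of size $r$, so for $s>k$ we have $P_s\le P_k\,(s)_r/(k)_r$, where $(s)_r$ is the falling factorial. Moreover, $\mathbb E(|T^*|)_r\le k^r\le e^r(k)_r$. Hence $\mathbb P(T^*\text{ is crowded})\le(1+e^r)P_k$. Together with (11) and (12), this gives (9). Since $v\le m$, (10) follows. ∎

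**Theorem 5.7.** In the range (2), every random one-sparse matrix $R\in\mathbb R^{d\times n}$ satisfies
$$\nu(R)^2\le C\,\frac\epsilon p\min\Big\{K,\ \frac{L^2}p+\frac{\Lambda M}b\Big\}.$$
For sign matrices, the same bound holds with $(\Lambda,M)$ replaced by $(1,L)$.

*Proof.* We treat the two terms of the minimum in turn.

*The first term.* For a small absolute constant $c_3$, put $v=\max\{1,\lfloor c_3p/K\rfloor\}$ and $k=\lfloor v/(4\epsilon)\rfloor$. Then $k\ge v/(8\epsilon)\ge2v$ and $k\le\min\{N,d\}$. Suppose that $A$ is $k$-good.

By Lemma 5.5, at least $3n/4$ columns have $w_i^2\ge1/2$. Cut them, row by row, into $\frac12$-cells of size $g=\max\{2,\lfloor b/4\rfloor\}\in[b/8,b]$. At most $d(g-1)\le n/2$ columns are left over. So the number $m$ of cells satisfies $mg\ge n/4$ and $m\ge d/4\ge v$.

Apply (9) with $j=2$. Here $\gamma=gk/(2n)$ and $m\gamma^2\ge k^2/(128d)$, so
$$p\le v\ln(C\epsilon^2d/v).$$
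If $v=1$, this contradicts $\epsilon^2d\le c_0/\delta$. If $v\ge2$, the right side is at most $(c_3p/K)\ln(2CKe^K/c_3)$, which is less than $p$ for small $c_3$. Thus no matrix is $k$-good, and (7) gives
$$\nu(R)^2\le C\epsilon K/p. \tag{13}$$

*The second term.* For sign matrices, read $(\Lambda,M)$ as $(1,L)$ in what follows. Put $u=\min\{p/L^2,\ b/(\Lambda M)\}$. It suffices to show that $\nu(R)^2\le C\epsilon/(pu)$.

Let $c_4\le c_2/2$ be a small absolute constant. If $u\le1/(c_4K)$, then (13) already gives the claim. Otherwise $u>1/(c_4L)$, and therefore
$$p/L\ge1/c_4,\qquad b/\Lambda\ge1/c_4,\qquad pu\ge1/c_4^2.$$
Take $k=\lfloor c_4pu/\epsilon\rfloor$. Then $2k\le n$ and
$$U\le2+\epsilon u\le c_4pu/2\le\epsilon k.$$
Suppose that $A$ is $k$-good.

We first find cells. Divide the columns with $1/2\le w_i^2\le U$ into classes $w_i^2\in[\omega,2\omega)$, where $\omega=\frac12,1,2,\dots$. For a general matrix $\ln U\le\Lambda$, so there are at most $4\Lambda$ classes. A sign matrix has only one nonempty class. In both cases the sum of $1/\Lambda+1/\omega$ over the nonempty classes is at most $8$. By Lemma 5.5, some class with $\omega\le U$ has at least
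$$n_\omega=\frac n{48\omega}\Big(\frac1\Lambda+\frac1\omega\Big)$$
columns. Put $g=\lfloor n_\omega/(2d)\rfloor$. Since $\Lambda\omega/b\le2c_4+\epsilon$ is small,
$$g\ge2,\qquad g\ge\frac b{192\omega}\Big(\frac1\Lambda+\frac1\omega\Big). \tag{14}$$
Since $n_\omega-d(g-1)\ge dg$, there are $d$ disjoint $\omega$-cells of size $g$.

Let $j_0=\lceil\sqrt{5\epsilon k/\omega}\,\rceil$. As $\omega\le\epsilon k$, we have $2\le j_0\le4\sqrt{\epsilon k/\omega}\le k$. There are two cases.

If $j_0\le g$, take $j=j_0$ and $v=1$. Put $y=\sqrt{\epsilon k}\le\sqrt{c_4}\,p/L$. By (14), $jn/(gk)\le C\omega^{3/2}\epsilon d/y$. Since $\omega\ge1/2$, inequality (10) gives
$$p\le\frac{Cy}{\sqrt\omega}\ln\Big(e+\frac{\omega^{3/2}\epsilon d}y\Big)\le Cy\ln\Big(e+\frac{pe^L}y\Big).$$

If $j_0>g$, take $j=g$ and $v=\lceil5\epsilon k/(\omega g^2)\rceil$. Then $jv\le10\epsilon k/(\omega g)\le k$. Put $y=\epsilon k\Lambda/b\le c_4p/M$. By (14), $jv\le Cy\le d$. Since $n/k=pe^M/y$, inequality (10) gives
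$$p\le Cy\ln\Big(e+\frac{pe^M}y\Big).$$

In both cases $p\le Cy\ln(e+pe^S/y)$, with $S\in\{L,M\}$ and $y\le\sqrt{c_4}\,p/S$. The right side increases with $y$, so
$$p\le C\sqrt{c_4}\,\frac pS\ln\Big(e+\frac{Se^S}{\sqrt{c_4}}\Big)\le C\sqrt{c_4}\ln(1/c_4)\,p.$$
The constant $C$ does not depend on $c_4$, so this is false for small $c_4$. Hence no matrix in the class considered is $k$-good, and (7) gives $\nu(R)^2\le2\epsilon/(c_4pu)$. ∎

**Corollary 5.8.** In the range (2),
$$\sup_{R\text{ sign}}\nu(R)^2\asymp\nu(R_{\mathrm S})^2\asymp\frac\epsilon p\min\Big\{K,\ \frac{L^2}p+\frac Lb\Big\},$$
$$\sup_{R\text{ one-sparse}}\nu(R)^2\asymp\frac\epsilon p\min\Big\{K,\ \frac{L^2}p+\frac{\Lambda M}b\Big\}.$$
The second supremum is attained, up to a constant, by the S-SSE or the T-SSE.

*Proof.* Combine Theorems 5.4 and 5.7. If $b<L/\epsilon$, then $\Lambda M\asymp L$ and the S-SSE suffices. Otherwise take the better of the two embeddings. ∎

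***Remark 6.*** At the Johnson–Lindenstrauss dimension $d=\lceil C_0p/\epsilon^2\rceil$ we have $K\asymp1$ and $L\asymp\ln(1/\epsilon)$. The guarantee sought in [1] therefore holds up to the threshold
$$\frac{\|x\|_\infty^2}{\|x\|_2^2}\asymp\frac\epsilon p\min\Big\{1,\ \frac{\ln^2(1/\epsilon)}p+\frac{d\ln(1/\epsilon)}n\Big\},$$
and this threshold is sharp up to constants.

## 6. Examples

The comparisons below are calculations, not simulations.

### 6.1 Size of the gain

Let $n=2d$ and $x=n^{-1/2}(1,\dots,1)$, and fix $\epsilon\in(0,1/2)$. For the S-SSE, $Z$ is the average of $d$ random signs, so $\mathbb P(|Z|>\epsilon)\le2e^{-\epsilon^2n/4}$.

For the SE, put $j=\lceil\sqrt{\epsilon n}\rceil+1$. The first $j$ columns share a row and a sign with probability $n^{1-j}$. The refinement that keeps only these columns together then has distortion $j(j-1)/n>\epsilon$. By Lemma 2.3,
$$\mathbb P(|Z|>\epsilon)\ge n^{1-j}/324=e^{-O(\sqrt n\ln n)}.$$
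Balancing only halves the variance here, but it changes the order of the tail exponent.

To separate all three methods, fix $\epsilon\le c_0$, let $p\to\infty$, and take $d=\lceil p^2\rceil$ and $b=\lceil\sqrt p\,\rceil$. Then $K,L,\Lambda,M\asymp\ln p$, and Table 1 gives the following orders.

| | SE | S-SSE | T-SSE |
|---|---|---|---|
| $\nu^2$ | $p^{-2}\ln^2p$ | $p^{-3/2}\ln p$ | $p^{-3/2}\ln^2p$ |

### 6.2 Limits of exact comparison

Let $n=4$, $d=2$ and $x=\frac12(1,1,1,1)$.

| Loads | Probability under the SE | Values of $Z$ | Their probabilities |
|---|---|---|---|
| $\{2,2\}$ | $3/8$ | $-1,\ 0,\ 1$ | $1/4,\ 1/2,\ 1/4$ |
| $\{3,1\}$ | $1/2$ | $-1/2,\ 3/2$ | $3/4,\ 1/4$ |
| $\{4,0\}$ | $1/8$ | $-1,\ 0,\ 3$ | $3/8,\ 1/2,\ 1/8$ |

The convex loss $(-z-\frac12)_+$ has mean $1/8$ for the S-SSE and $9/128$ for the SE. So Theorem 5.1 does not extend to all convex functions. Also, $\mathbb P(|Z|>1/2)$ equals $1/2$ for the S-SSE and $3/8$ for the SE. So Theorem 5.2 cannot hold with both constants equal to one.

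## 7. Conclusion

Sampling without replacement is the optimal way to place one sign in each column. It is exactly optimal for every even moment on every vector, and optimal up to constants on every data set. Assigning tapered magnitudes by the same random permutation gains a further logarithmic factor. Together, the S-SSE and the T-SSE attain the best tradeoff available to one-sparse matrices. We have not optimized the absolute constants, so the advantage proved for the T-SSE is asymptotic.

Two questions remain. Do equal loads exactly minimize the even Schatten moments of the error on every subspace? Can tapering be combined with several nonzeros per column to give a similar gain?
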